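\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{example}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\W}{\mathbb{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PL}{\mathsf{PL}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\PInc}{\mathsf{PInc}}
\newcommand{\PInd}{\mathsf{PInd}}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\mods}[1]{\llbracket #1\rrbracket}
\newcommand{\res}{{\upharpoonright}}

\title{Reasoning by Cases in Preferential Team Logics:\\
A Representation Theorem for Propositional Dependence Logic}
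\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sauerwald and Kontinen characterized, over finitely many variables, the preferential models for propositional dependence logic that satisfy System~P. This paper strengthens their result to a representation theorem that covers all case rules and also infinitely many variables. An entailment relation for propositional dependence logic is preferential if and only if it satisfies System~C and the Or rule for global disjunction. Each case rule built from conjunction and the two disjunctions then amounts to a bound, possibly infinite, on the size of minimal teams. No set of schematic postulates in conjunction and split disjunction alone axiomatizes preferential entailment for all finite sets of variables. Among local team logics with the empty team property, over finitely many variables, we also determine exactly those for which the original characterization is correct. Independence logic is one of them. For inclusion logic and team-based classical logic, testing System~P on a finite model is coNP-hard.
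\end{abstract}

\section{Introduction}
We axiomatize preferential entailment for propositional dependence logic and determine what each form of reasoning by cases demands of a preferential model.

In team semantics, a formula is evaluated on a set of valuations. This makes room for atoms that express dependence \citep{V07}, inclusion \citep{G12} and independence \citep{GV13}. It also separates two disjunctions. The \emph{split} disjunction $\alpha\vee\beta$ divides a team into a part for $\alpha$ and a part for $\beta$. The \emph{global} disjunction $\alpha\sqcup\beta$ requires the whole team to satisfy $\alpha$ or to satisfy $\beta$.

A preferential model in the sense of \citet{KLM} (KLM) validates $\alpha\nm\beta$ when the most preferred models of $\alpha$ satisfy $\beta$. Over classical logic, such models induce exactly the relations that satisfy System~P, that is, the cumulative System~C plus the rule (Or). \citet{SK} observed that preferential team logics satisfy System~C but may violate (Or). Their main theorem says that a model for dependence logic satisfies System~P exactly when every non-singleton team has a preferred proper subteam. They call this the $\triangle$-property. It reduces reasoning to single valuations, and so they proposed to look for other axiom systems. \citet{SMK} showed that the characterization fails for classical formulas under team semantics. \citet{KMS} proved that System~C corresponds to the more general \emph{cumulative} models, and named preferential reasoning as a subject for further work. Three questions remain:
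\begin{enumerate}[(Q1)]
\item Which postulates characterize preferential dependence logic?
\item Which forms of reasoning by cases are possible without the reduction to single valuations?
\item For which team logics does the $\triangle$-property characterize System~P?
\end{enumerate}

Our main result, Theorem~\ref{thm:main}, answers (Q1) and (Q2) for finite and infinite sets of variables. We assign a degree $k\in\mathbb N\cup\{\infty\}$ to every case rule $R$ built from $\wedge$, $\vee$ and $\sqcup$. System~C, the Or rule for $\sqcup$, and $R$ together characterize the relations induced by models whose minimal teams have at most $k$ elements. The theorem of Sauerwald and Kontinen is the model-theoretic half of this statement for $R=\text{(Or)}$, where $k=1$. For $k=\infty$ we obtain all preferential relations, and the finite degrees form a strict hierarchy. The use of $\sqcup$ cannot be avoided in a schematic axiomatization for all finite sets of variables (Theorem~\ref{thm:schematic}).

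For (Q3) we consider local team logics with the empty team property, over finitely many variables. The $\triangle$-property characterizes System~P precisely for the logics that define constancy and are closed under singleton subteams (Theorem~\ref{thm:scope}). A modified property works for all logics that define constancy (Theorem~\ref{thm:constancy}). For team-based classical logic and inclusion logic, no polynomial-time test on finite models works unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

Complete proofs follow the references, in the supplementary material.

\section{Propositional Team-Based Logics}
\noindent\textbf{Team Semantics.}
Throughout, $N$ is a non-empty subset of $\mathsf{Prop}=\{p_i\mid i\in\mathbb N\}$. It may be infinite unless stated otherwise. An \emph{$N$-team} is a set $X$ of valuations $v\colon N\to\{0,1\}$, and $X\res M$ is the set of their restrictions to $M\subseteq N$. The formulas of $\PL$ are given by
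\[\alpha::=p\mid\neg p\mid\bot\mid\top\mid\alpha\wedge\alpha\mid\alpha\vee\alpha .\]
A team satisfies a literal if all its members do. Every team satisfies $\top$, only $\emptyset$ satisfies $\bot$, and $\wedge$ is read classically. Finally, $X\models\alpha\vee\beta$ if $X=Y\cup Z$ for some teams $Y\models\alpha$ and $Z\models\beta$.

\begin{definition}
A \emph{team logic} $\LL$ extends $\PL$ by any collection of atoms such that each atom has finitely many variables, holds in $\emptyset$, and depends only on the restriction of a team to its variables. The set of $\LL$-formulas with variables in $N$ is $\LL(N)$.
\end{definition}

By induction, every formula holds in $\emptyset$ (\emph{empty team property}) and depends only on the restriction of a team to its variables (\emph{locality}). Hence $\alpha\models\alpha\vee\beta$, and entailment $\models$ and equivalence $\equiv$ do not depend on $N$. We write $\mods\alpha$ for the set of \emph{non-empty} $N$-teams that satisfy $\alpha$.

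\smallskip\noindent\textbf{Dependence, Inclusion and Independence.}
The logics $\PDL$, $\PInc$ and $\PInd$ add, respectively, the following atoms over variables:
\begin{itemize}
\item $X\models\dep{\vec a,b}$ if any two members of $X$ that agree on $\vec a$ agree on $b$;
\item $X\models\vec a\subseteq\vec b$ if every value of $\vec a$ in $X$ is also a value of $\vec b$ in $X$;
\item $X\models\vec b\perp_{\vec a}\vec c$ if, whenever $u,v\in X$ agree on $\vec a$, some $w\in X$ agrees with $u$ on $\vec a\vec b$ and with $v$ on $\vec c$.
\end{itemize}
For empty $\vec a$, the first atom is the \emph{constancy atom} $\dep b$.

\begin{definition}
A team logic $\LL$
\begin{itemize}
\item \emph{defines constancy} if each $\dep p$ is equivalent to a formula of $\LL(\{p\})$;
\item \emph{has global disjunction} if for all $\alpha,\beta$ there is a formula $\alpha\sqcup\beta$, with no further variables, that holds in exactly the teams satisfying $\alpha$ or satisfying $\beta$;
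\item is \emph{singleton closed} if $v\in X$ and $X\models\alpha$ always imply $\{v\}\models\alpha$;
\item is \emph{pair closed} if $\{u\}\models\alpha$ and $\{v\}\models\alpha$ always imply $\{u,v\}\models\alpha$.
\end{itemize}
\end{definition}

Formulas of $\PDL$ are preserved under subteams (\emph{downward closure}). Formulas of $\PL$ and $\PInc$ are preserved under unions, so these logics are pair closed. The logic $\PInd$ defines constancy by $p\perp p$. It is singleton closed, by induction, because its new atoms hold in all singletons.

We use two formulas from \citet{YV}. Let $X$ be an $M$-team with $M$ finite. Let $\Theta_X$ be the split disjunction of the conjunctions of literals that describe the members of $X$, with $\Theta_\emptyset=\bot$. For $X\neq\emptyset$, let $\Xi_X$ be the split disjunction of $\Theta_{\{0,1\}^M\setminus X}$ and $|X|-1$ copies of $\bigwedge_{p\in M}\dep p$. For all $M$-teams $Y$,
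\[Y\models\Theta_X\iff Y\subseteq X,\qquad\qquad Y\models\Xi_X\iff X\not\subseteq Y .\]

\begin{proposition}[\citealt{YV}]\label{prop:YV}
For finite $M$, every downward closed family of $M$-teams that contains $\emptyset$ is defined by a formula of $\PDL(M)$.
\end{proposition}

Indeed, one takes the conjunction of the $\Xi_X$ for $X$ outside the family. In particular, $\PDL$ has global disjunction, so using $\sqcup$ does not extend its language.

\section{Preferential Team Logics}\label{sec:pref}
\noindent\textbf{Models and Entailment.}
Following \citet{SK}, we do not admit the empty team as a label.

\begin{definition}
A \emph{preferential model} $\W=\langle\mathcal S,\ell,\prec\rangle$ for $\LL(N)$ consists of a set $\mathcal S$ of states, a map $\ell$ from states to non-empty $N$-teams, and a strict partial order $\prec$ on $\mathcal S$. A state satisfies $\alpha$ if its label does, and $\min(\alpha)$ is the set of $\prec$-minimal states among those that satisfy $\alpha$. We require \emph{smoothness}: if $s$ satisfies $\alpha$, then $s'\preceq s$ for some $s'\in\min(\alpha)$. The model is \emph{standard} if every non-empty $N$-team is a label.
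\end{definition}

The model \emph{induces} the relation $\nm_\W$ on $\LL(N)$, where $\alpha\nm_\W\beta$ if all states in $\min(\alpha)$ satisfy $\beta$. Such relations are \emph{preferential}.

The \emph{completion} $\widehat\W$ adds to $\W$ a state $s_T$ with label $T$ for every non-empty team $T$ that is not yet a label. All old states lie below all new states, and $s_T\prec s_{T'}$ if $T\subsetneq T'$. If an old state satisfies $\alpha$, then completion preserves $\min(\alpha)$ and smoothness for $\alpha$. For finite $N$ there are finitely many new states, so $\widehat\W$ is a standard preferential model.

\smallskip\noindent\textbf{Postulates.}
\emph{System~C} has the rules
\begin{gather*}
\frac{}{\alpha\nm\alpha}\ \text{(Ref)}\qquad
\frac{\alpha\equiv\beta\quad\alpha\nm\gamma}{\beta\nm\gamma}\ \text{(LLE)}\qquad
\frac{\alpha\models\beta\quad\gamma\nm\alpha}{\gamma\nm\beta}\ \text{(RW)}\\[4pt]
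\frac{\alpha\wedge\beta\nm\gamma\quad\alpha\nm\beta}{\alpha\nm\gamma}\ \text{(Cut)}\qquad
\frac{\alpha\nm\beta\quad\alpha\nm\gamma}{\alpha\wedge\beta\nm\gamma}\ \text{(CM)}.
\end{gather*}
We also consider
\begin{gather*}
\frac{\alpha\nm\gamma\quad\beta\nm\gamma}{\alpha\vee\beta\nm\gamma}\ \text{(Or)}\qquad
\frac{\alpha\nm\gamma\quad\beta\nm\gamma}{\alpha\sqcup\beta\nm\gamma}\ \text{(GOr)}\qquad
\frac{\alpha\nm\bot}{\alpha\models\bot}\ \text{(CP)}\\[4pt]
\frac{\alpha_0\nm\alpha_1\quad\cdots\quad\alpha_{n-1}\nm\alpha_n\quad\alpha_n\nm\alpha_0}{\alpha_0\nm\alpha_n}\ \text{(Loop)}.
\end{gather*}
Adding (Or) to System~C gives \emph{System~P}, and adding (Loop) gives \emph{System~CL}.

\begin{proposition}[{\citealt[Section~5]{KLM}}]\label{prop:KLM}
Let a language be closed under the Boolean connectives, interpreted classically on a set $U$ of worlds, and suppose that every finitely satisfiable set of formulas is satisfiable in $U$. A relation on this language satisfies System~P, with Boolean disjunction in \textup{(Or)}, if and only if it is induced by a preferential model with labels in $U$.
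\end{proposition}

The result that we strengthen concerns two properties of a model:
\begin{gather}
\text{if $|\ell(s)|>1$, then $\ell(s')\subsetneq\ell(s)$ for some $s'\prec s$;}\tag{$\triangle$}\\
\ell(\min(\alpha\vee\beta))\subseteq\ell(\min(\alpha))\cup\ell(\min(\beta))\quad\text{for all }\alpha,\beta.\tag{$\star$}
\end{gather}

\begin{proposition}[\citealt{SK,SMK}]\label{prop:SK}
For finite $N$ and a preferential model $\W$ for $\PDL(N)$, System~P for $\nm_\W$, the $\triangle$-property and the $\star$-property are equivalent.
\end{proposition}

\section{General Axiomatic Results}\label{sec:general}
We begin with results that are not specific to dependence logic.

\smallskip\noindent\textbf{Representation and Global Disjunction.}
Although team logics lack Boolean negation, global disjunction suffices for a representation theorem.

\begin{restatable}{theorem}{ThmRep}\label{thm:rep}
Let $\LL$ be a team logic with global disjunction. A relation $\nm$ on $\LL(N)$ is preferential if and only if it satisfies System~C and \textup{(GOr)}. It is induced by a standard model if and only if it satisfies \textup{(CP)} in addition. For finite $N$, the model can be chosen finite.
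\end{restatable}

Call an interpretation \emph{normal} for $\alpha$ if it satisfies all $\nm$-consequences of $\alpha$. The usual representation proofs use that an interpretation which is normal for $\alpha$ and satisfies $\beta$ is normal for $\alpha\wedge\beta$. This is the condition $(\mu\mathit{PR})$, which is derived from (Or) by means of set difference \citep[Fact~2.1]{GS}. It fails in our setting.

\begin{example}
Let $N=\{p\}$ and $v_i(p)=i$. Take the three non-empty teams as states, with $\{v_0\}\prec\{v_1\}$ as the only preference. In $\PDL$, the team $\{v_1\}$ is normal for $\top$, because it is a subteam of the minimal team $\{v_0,v_1\}$. It satisfies $\dep p$. It is not normal for $\dep p$, since $\dep p\nm\neg p$.
\end{example}

The key step towards Theorem~\ref{thm:rep} is that \emph{enough} normal teams satisfy this condition (Lemma~\ref{lem:key}).

\smallskip\noindent\textbf{System~P and Logics with Constancy.}
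Let $N$ be finite. Then $\LL(N)$ is finite up to equivalence, so each team $Y$ satisfies a strongest formula $\eta_Y\in\LL(N)$. We always have $\eta_Y\models\Theta_Y$, and in $\PDL$ the two are equivalent. Consider the property
\begin{equation}
\text{if $\ell(s)=Y\cup Z$ with $Y,Z\subsetneq\ell(s)$, then some $s'\prec s$ satisfies $\eta_Y\vee\eta_Z$.}\tag{$\triangle_\LL$}
\end{equation}

\begin{restatable}{theorem}{ThmConst}\label{thm:constancy}
Let the team logic $\LL$ define constancy, let $N$ be finite, and let $\W$ be a preferential model for $\LL(N)$. Then System~P for $\nm_\W$, the $\triangle_\LL$-property and the $\star$-property are equivalent. If $\LL$ is singleton closed, they are also equivalent to the $\triangle$-property.
\end{restatable}

Thus Proposition~\ref{prop:SK} holds unchanged for independence logic, which is not downward closed. Both hypotheses are necessary for this.

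\begin{restatable}{theorem}{ThmScope}\label{thm:scope}
For a team logic $\LL$, these statements are equivalent:
\begin{enumerate}[(i)]
\item For all finite $N$ and all standard models $\W$ for $\LL(N)$, the relation $\nm_\W$ satisfies System~P exactly when $\W$ has the $\triangle$-property.
\item $\LL$ defines constancy and is singleton closed.
\end{enumerate}
\end{restatable}

\smallskip\noindent\textbf{System~P and Pair Closed Logics.}
If a finite model is given by listing its states, labels and order, the $\triangle$-property can be checked in polynomial time. Unless $\mathrm P=\mathrm{NP}$, there is no such criterion for $\PL$ or $\PInc$.

\begin{restatable}{theorem}{ThmHard}\label{thm:hard}
Let $\LL$ be a pair closed team logic. Given a finite $N$ and a finite preferential model $\W$ for $\LL(N)$, it is coNP-hard to decide whether $\nm_\W$ satisfies System~P, even if all labels have at most two elements. With the same input, it is coNP-hard to decide this for the standard model $\widehat\W$.
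\end{restatable}

\section{Results for Preferential Dependence Logic}\label{sec:pdl}
For dependence logic we can describe the effect of every case rule.

\smallskip\noindent\textbf{Case Rules and the Size of Minimal Teams.}
A \emph{term} $t$ is built from placeholders $x_1,\dots,x_n$ with $\wedge$, $\vee$ and $\sqcup$. Substituting $\PDL$-formulas $\vec\alpha$ for the placeholders gives the $\PDL$-formula $t[\vec\alpha]$.

\begin{definition}
A \emph{case rule} $R$ is a rule scheme
\[\frac{t_1[\vec\alpha]\nm\gamma\quad\cdots\quad t_m[\vec\alpha]\nm\gamma}{t[\vec\alpha]\nm\gamma}\qquad(m\ge1)\]
whose terms satisfy $t_i[\vec\alpha]\models t[\vec\alpha]$ for all $i$ and all $\vec\alpha$. A team over any finite set of variables \emph{escapes} $R$ if, for some $\vec\alpha$, it satisfies $t[\vec\alpha]$ but no $t_i[\vec\alpha]$. The \emph{degree} of $R$ is the largest $k$ such that no team with at most $k$ elements escapes $R$. It is $\infty$ if no team escapes.
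\end{definition}

\begin{example}\label{ex:ork}
The rule (GOr) has degree $\infty$. For $k\geq1$, let $(\mathrm{Or}_k)$ be
\[\frac{\bigvee_{j\ne i}\alpha_j\nm\gamma\quad\text{for }i=1,\dots,k+1}{\alpha_1\vee\dots\vee\alpha_{k+1}\nm\gamma},\]
so that $(\mathrm{Or}_1)$ is (Or). If a team with at most $k$ elements is a union of $k+1$ parts, one part can be omitted. A team $\{v_1,\dots,v_{k+1}\}$ of size $k+1$ escapes with $\alpha_j=\Theta_{\{v_j\}}$. Hence $(\mathrm{Or}_k)$ has degree $k$.
\end{example}

The two properties of Proposition~\ref{prop:SK} generalize as follows, where $M$ ranges over the finite non-empty subsets of $N$:
\begin{gather}
\text{if $|\ell(s)\res M|>k$, then $\ell(s')\res M\subsetneq\ell(s)\res M$ for some $s'\prec s$;}\tag{$\triangle_k$}\\
\ell(\min(t[\vec\alpha]))\subseteq\textstyle\bigcup_{i=1}^m\ell(\min(t_i[\vec\alpha]))\quad\text{for all }\vec\alpha.\tag{$\star_R$}
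\end{gather}
For finite $N$ it is enough to require $\triangle_k$ for $M=N$: iterating that instance gives a state below $s$ whose label is a subteam of $\ell(s)$ with at most $k$ elements, and this state serves for every $M$. So $\triangle_1$ is equivalent to $\triangle$ for finite $N$. The property $\triangle_\infty$ always holds.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
Let $N$ be finite or infinite, and let $R$ be a case rule of degree $k$.
\begin{enumerate}[(a)]
\item For every preferential model $\W$ for $\PDL(N)$, these statements are equivalent:
\begin{enumerate}[(i)]
\item $\nm_\W$ satisfies $R$.
\item $\W$ has the $\triangle_k$-property.
\item $|\ell(s)|\le k$ for all formulas $\alpha$ and all $s\in\min(\alpha)$ (no restriction if $k=\infty$).
\item $\W$ has the $\star_R$-property.
\end{enumerate}
\item A relation on $\PDL(N)$ satisfies System~C, \textup{(GOr)} and $R$ if and only if it is induced by a preferential model with the $\triangle_k$-property. The model can be chosen standard exactly when \textup{(CP)} holds as well.
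\end{enumerate}
\end{restatable}

Consequently, on preferential relations, every case rule of degree $1\le k<\infty$ is equivalent to $(\mathrm{Or}_k)$. Rules of degree $\infty$ always hold, and rules of degree $0$ hold only in the model without states. For System~P itself, the assumption in Proposition~\ref{prop:SK} that the relation is preferential can be dropped.

\begin{restatable}{corollary}{CorP}\label{cor:P}
A relation on $\PDL(N)$ satisfies System~P if and only if it is induced by a preferential model with the $\triangle_1$-property.
\end{restatable}

Under System~P every dependence atom follows from every premise, because minimal teams are singletons. The next example shows that the hierarchy is strict and that $(\mathrm{Or}_2)$ already avoids this effect.

\begin{example}
Let $N$ be finite and $2\le k\le2^{|N|}$. The states of $\W_k$ are the non-empty teams, and $Y\prec X$ if $Y\subsetneq X$ and $|X|>k$. By downward closure, $\min(\alpha)$ consists of the teams in $\mods\alpha$ with at most $k$ elements. So $\W_k$ satisfies $(\mathrm{Or}_k)$ and violates $(\mathrm{Or}_{k-1})$. Two valuations suffice to refute a dependence atom, and hence $\alpha\nm_{\W_k}\dep{\vec a,b}$ holds exactly when $\alpha\models\dep{\vec a,b}$.
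\end{example}

\smallskip\noindent\textbf{Postulates without Global Disjunction.}
One might hope to replace (GOr) by rules for the primitive connectives. A \emph{schematic postulate} is a universally quantified Boolean combination of statements $t\models t'$ and $t\nm t'$, where $t,t'$ are now built from placeholders, $\bot$ and $\top$ with $\wedge$ and $\vee$ only. The rules of Systems~P and~CL, (CP) and $(\mathrm{Or}_k)$ are examples.

\begin{restatable}{theorem}{ThmSchem}\label{thm:schematic}
Consider relations on $\PDL(N)$, with $N$ ranging over all finite sets.
\begin{enumerate}[(a)]
\item A schematic postulate holds for all preferential relations if and only if it holds for all relations that satisfy System~CL. The same is true of the relations induced by standard models and System~CL with \textup{(CP)}.
\item Some relation satisfies System~CL and \textup{(CP)} but is not preferential.
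\end{enumerate}
Hence no set of schematic postulates characterizes the preferential relations, or those induced by standard models, for all finite $N$.
\end{restatable}

\section{Conclusion}
For propositional dependence logic, global disjunction plays the role that Boolean disjunction has in the theorem of KLM. Case rules for split disjunction bound the size of minimal teams, and System~P imposes the bound one. The rules $(\mathrm{Or}_k)$ with $k\ge2$ retain some reasoning by cases while keeping dependence atoms informative. Theorem~\ref{thm:rep} needs global disjunction, and we have not axiomatized preferential entailment for logics without it, such as inclusion logic. Ranked models and first-order team logics are also left open.

\begin{thebibliography}{99}

\bibitem[Adams(1975)]{A75}
Adams, E.~W. 1975. \emph{The Logic of Conditionals}. Reidel.

\bibitem[Aizerman and Malishevski(1981)]{AM}
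Aizerman, M.~A., and Malishevski, A.~V. 1981. General theory of best variants choice: Some aspects. \emph{IEEE Trans. Autom. Control} 26(5):1030--1040.

\bibitem[Gabbay and Schlechta(2008)]{GS}
Gabbay, D.~M., and Schlechta, K. 2008. Cumulativity without closure of the domain under finite unions. arXiv:0808.3077.

\bibitem[Galliani(2012)]{G12}
Galliani, P. 2012. Inclusion and exclusion dependencies in team semantics: On some logics of imperfect information. \emph{Ann. Pure Appl. Logic} 163(1):68--84.

\bibitem[Gr\"adel and V\"a\"an\"anen(2013)]{GV13}
Gr\"adel, E., and V\"a\"an\"anen, J. 2013. Dependence and independence. \emph{Studia Logica} 101(2):399--410.

\bibitem[Kontinen, Meier, and Sauerwald(2026)]{KMS}
Kontinen, J.; Meier, A.; and Sauerwald, K. 2026. Representation theorems for cumulative propositional dependence logics. In \emph{KR 2026}. arXiv:2602.21360.

\bibitem[Kraus, Lehmann, and Magidor(1990)]{KLM}
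Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artif. Intell.} 44(1--2):167--207.

\bibitem[Lehmann and Magidor(1992)]{LM}
Lehmann, D., and Magidor, M. 1992. What does a conditional knowledge base entail? \emph{Artif. Intell.} 55(1):1--60.

\bibitem[Sauerwald and Kontinen(2024)]{SK}
Sauerwald, K., and Kontinen, J. 2024. A primer for preferential non-monotonic propositional team logics. arXiv:2405.06973.

\bibitem[Sauerwald, Meier, and Kontinen(2025)]{SMK}
Sauerwald, K.; Meier, A.; and Kontinen, J. 2025. On the complexity and properties of preferential propositional dependence logic. In \emph{KR 2025}, 523--533.

\bibitem[V\"a\"an\"anen(2007)]{V07}
V\"a\"an\"anen, J. 2007. \emph{Dependence Logic}. Cambridge University Press.

\bibitem[Yang and V\"a\"an\"anen(2016)]{YV}
Yang, F., and V\"a\"an\"anen, J. 2016. Propositional logics of dependence. \emph{Ann. Pure Appl. Logic} 167(7):557--589.

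\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:rep}}
\ThmRep*

The proof uses five lemmas. The first repeats the soundness arguments of KLM in our setting.

\begin{lemma}\label{lem:sound}
Every preferential relation satisfies System~CL, and it satisfies \textup{(GOr)} if the logic has global disjunction. Relations induced by standard models satisfy \textup{(CP)}.
\end{lemma}
\begin{proof}
(Ref), (LLE) and (RW) are immediate. Suppose $\alpha\nm_\W\beta$. Then $\min(\alpha)\subseteq\min(\alpha\wedge\beta)$. Conversely, for $s\in\min(\alpha\wedge\beta)$ choose $s'\preceq s$ in $\min(\alpha)$. Since $s'$ satisfies $\beta$, we have $s'=s$. So $\min(\alpha)=\min(\alpha\wedge\beta)$, which gives (Cut) and (CM).

Under the premises of (Loop), let $s_0\in\min(\alpha_0)$. Smoothness gives $s_0\succeq s_1\succeq\dots\succeq s_n$ with $s_i\in\min(\alpha_i)$. As $s_n$ satisfies $\alpha_0$, we get $s_n=s_0$, so $s_0$ satisfies $\alpha_n$.

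The rule (GOr) follows from $\min(\alpha\sqcup\beta)\subseteq\min(\alpha)\cup\min(\beta)$. In a standard model, $\alpha\not\models\bot$ implies $\min(\alpha)\ne\emptyset$, and no state satisfies $\bot$. This gives (CP).
\end{proof}

For the next three lemmas, let $N$ be finite and let $\nm$ satisfy System~C. The family $\DD=\{\mods\alpha\mid\alpha\in\LL(N)\}$ is finite, contains $\emptyset$, and is closed under $\cap$ and $\cup$. By (LLE) we may define $c\colon\DD\to\DD$ by
\[c(\mods\alpha)=\bigcap\{\mods\beta\mid\alpha\nm\beta\}.\]
These are the non-empty normal teams for $\alpha$, as in KLM and \citet{KMS}.

\begin{lemma}\label{lem:c}
We have $\alpha\nm\beta$ if and only if $c(\mods\alpha)\subseteq\mods\beta$. Moreover, for all $A,B\in\DD$:
\begin{enumerate}[(c1)]
\item $c(A)\subseteq A$;
\item if $c(A)\subseteq B\subseteq A$, then $c(B)=c(A)$;
\item if \textup{(GOr)} holds, then $c(A\cup B)\subseteq c(A)\cup c(B)$.
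\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\alpha\nm\beta$ and $\alpha\nm\gamma$. Then $\alpha\wedge\beta\nm\gamma$ by (CM), and $(\alpha\wedge\beta)\wedge\gamma\nm\beta\wedge\gamma$ by (Ref) and (RW). Two uses of (Cut) give $\alpha\nm\beta\wedge\gamma$. As $\DD$ is finite, some consequence of $\alpha$ therefore defines $c(\mods\alpha)$, and (RW) gives the first claim.

Let $A=\mods\alpha$ and $B=\mods\beta$. Item (c1) is (Ref). In (c2) we have $\alpha\nm\beta$ and $\alpha\wedge\beta\equiv\beta$, so $\alpha$ and $\beta$ have the same consequences by (Cut), (CM) and (LLE). For (c3), apply (GOr) with a formula $\gamma$ that defines $c(A)\cup c(B)$.
\end{proof}

\begin{lemma}\label{lem:key}
Assume \textup{(GOr)}, and let $E,G\in\DD$ with $c(E)\not\subseteq G$. There is a team $X\in c(E)\setminus G$ such that $X\in c(B)$ for every $B\in\DD$ with $X\in B\subseteq E$.
\end{lemma}
\begin{proof}
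Choose $D\in\DD$ maximal under inclusion such that $c(E)\cap G\subseteq D\subsetneq c(E)$. This is possible because $c(E)\cap G$ is a candidate. Take any $X\in c(E)\setminus D$. Then $X\notin G$.

Let $B\in\DD$ with $X\in B\subseteq E$. The set $D\cup(B\cap c(E))$ belongs to $\DD$, is included in $c(E)$, and properly includes $D$. By maximality it equals $c(E)$. Hence $c(E)\subseteq D\cup B\subseteq E$, and Lemma~\ref{lem:c} gives
\[X\in c(E)=c(D\cup B)\subseteq c(D)\cup c(B)\subseteq D\cup c(B).\]
Since $X\notin D$, we conclude $X\in c(B)$.
\end{proof}

We arrange such teams into chains. Building a model from the bottom up is familiar from \citet{A75} and \citet{LM}, and representing a choice function by several linear orders from \citet{AM}.

\begin{lemma}\label{lem:chain}
Assume \textup{(GOr)}, and let $A,G\in\DD$ with $c(A)\not\subseteq G$. There is a sequence $X_1,\dots,X_n$ of non-empty teams such that
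\begin{enumerate}[(1)]
\item if $X_i$ is the first member of the sequence in a set $B\in\DD$, then $X_i\in c(B)$;
\item $X_n$ is the first member in $A$, and $X_n\notin G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $X_1,\dots,X_{i-1}\notin A$ have been chosen. Let $E_i$ be the union of all members of $\DD$ that contain none of these teams. Then $E_i\in\DD$ and $A\subseteq E_i$.

If $c(E_i)\not\subseteq A$, apply Lemma~\ref{lem:key} to $E_i$ and $A$ to obtain $X_i\notin A$, and continue. Otherwise $c(E_i)=c(A)$ by (c2). Then apply the lemma to $E_i$ and $G$ to obtain $X_i\in A\setminus G$, and stop.

In the first case $E_{i+1}\subseteq E_i\setminus\{X_i\}\subsetneq E_i$. So the process stops, and (2) holds. If $X_i$ is the first member in $B$, then $X_i\in B\subseteq E_i$, and the choice of $X_i$ gives (1).
\end{proof}

For infinite $N$, let $\mathcal B$ be the language of formal Boolean combinations of $\LL(N)$-formulas. Its worlds are the non-empty $N$-teams, and the new connectives are evaluated classically at each team.

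\begin{lemma}\label{lem:compact}
Every finitely satisfiable $\Gamma\subseteq\mathcal B$ is satisfiable.
\end{lemma}
\begin{proof}
Write $N$ as the union of finite non-empty sets $M_1\subseteq M_2\subseteq\cdots$. Let $T_i$ be the finite set of non-empty $M_i$-teams that satisfy all members of $\Gamma$ with variables in $M_i$. By locality there are finitely many such members up to equivalence, so $T_i\ne\emptyset$. Restriction maps $T_{i+1}$ into $T_i$. K\H{o}nig's lemma gives teams $X_i\in T_i$ with $X_{i+1}\res M_i=X_i$.

Let $X$ be the set of valuations on $N$ whose restriction to each $M_i$ lies in $X_i$. Every member of $X_i$ extends step by step to a member of $X$. Thus $X\res M_i=X_i$ for all $i$, so $X$ is non-empty and satisfies $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The postulates are necessary by Lemma~\ref{lem:sound}. Suppose $\nm$ satisfies System~C and (GOr).

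\emph{Finite $N$.} For each pair $A,G\in\DD$ with $c(A)\not\subseteq G$, form a chain $s_1\prec\dots\prec s_n$ labelled by the sequence from Lemma~\ref{lem:chain}. Let $\W$ be the disjoint union of these chains. It is finite and therefore smooth. A state is in $\min(\alpha)$ exactly when it is the first state of its chain that satisfies $\alpha$. By (1), its label is then in $c(\mods\alpha)$, so $\alpha\nm\beta$ implies $\alpha\nm_\W\beta$. If $\alpha\nm\beta$ fails, then by (2) the chain for $\mods\alpha,\mods\beta$ refutes $\alpha\nm_\W\beta$.

\emph{Infinite $N$.} Let $\nm^*$ be the closure of $\nm$ under System~P in the language $\mathcal B$, with Boolean disjunction in (Or). We claim that $\nm^*$ agrees with $\nm$ on $\LL(N)$.

Let $\alpha\nm^*\beta$ with $\alpha,\beta\in\LL(N)$. A derivation uses finitely many pairs from $\nm$. Choose a finite non-empty $M\subseteq N$ such that these pairs and $\alpha,\beta$ lie in $\LL(M)$. By the finite case, a finite model induces the restriction of $\nm$ to $\LL(M)$. Extend all valuations in its labels by $0$ outside $M$. Being finite, the result is a preferential model for $\mathcal B$, so its relation satisfies System~P in $\mathcal B$. By locality this relation agrees with $\nm$ on $\LL(M)$. It contains the pairs used in the derivation, and hence $(\alpha,\beta)$. So $\alpha\nm\beta$, as claimed.

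By Lemma~\ref{lem:compact} and Proposition~\ref{prop:KLM}, a preferential model $\W$ labelled by non-empty $N$-teams induces $\nm^*$. Viewed as a model for $\LL(N)$, it induces $\nm$.

\emph{Standard models.} Assume also (CP), and let $\W$ induce $\nm$. Every formula with a non-empty model is then satisfied by a state of $\W$. The other formulas are satisfied by no state of $\widehat\W$. So $\widehat\W$ is smooth and induces $\nm$. It is finite if $N$ and $\W$ are.
\end{proof}

\subsection{Remaining Proofs for Section~\ref{sec:general}}
\ThmConst*
\begin{proof}
System~C holds by Lemma~\ref{lem:sound}, so System~P amounts to (Or).

\emph{(Or) implies $\triangle_\LL$.} Let $X=\ell(s)=Y\cup Z$ with $Y,Z\subsetneq X$. Since $\LL$ defines constancy, $\Xi_X$ is expressible in $\LL(N)$. Both $\eta_Y$ and $\eta_Z$ entail $\Xi_X$, so $\eta_Y\vee\eta_Z\nm_\W\Xi_X$ by (Or). The state $s$ satisfies $\eta_Y\vee\eta_Z$ but not $\Xi_X$. Hence it is not minimal for this disjunction.

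\emph{$\triangle_\LL$ implies $\star$.} Let $s\in\min(\alpha\vee\beta)$ and $\ell(s)=Y\cup Z$ with $Y\models\alpha$ and $Z\models\beta$. Then $\eta_Y\vee\eta_Z\models\alpha\vee\beta$. By $\triangle_\LL$ and the minimality of $s$, one part equals $\ell(s)$, say $Y$. So $s$ satisfies $\alpha$, and $\alpha\models\alpha\vee\beta$ gives $s\in\min(\alpha)$.

\emph{$\star$ implies (Or).} This is immediate from the definition of $\nm_\W$.

\emph{$\triangle_\LL$ implies $\triangle$.} Let $X=\ell(s)$ have more than one element, and write $X=Y\cup Z$ with $Y,Z\subsetneq X$. Choose $s'\preceq s$ in $\min(\Theta_X)$. As $\eta_Y\vee\eta_Z\models\Theta_X$, the $\triangle_\LL$-property excludes $\ell(s')=X$. So $\ell(s')\subsetneq X$ and $s'\prec s$.

\emph{$\triangle$ implies $\triangle_\LL$ for singleton closed $\LL$.} Let $\ell(s)=Y\cup Z$ with $Y,Z\subsetneq\ell(s)$. Then $|\ell(s)|>1$, and iterating $\triangle$ gives $s'\prec s$ with a label $\{v\}\subseteq\ell(s)$. Say $v\in Y$. Then $\{v\}\models\eta_Y$ by singleton closure, so $s'$ satisfies $\eta_Y\vee\eta_Z$.
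\end{proof}

\ThmScope*
\begin{proof}
Theorem~\ref{thm:constancy} shows that (ii) implies (i). For the converse we give two standard models, whose states are the non-empty teams themselves.

Suppose that $\dep p$ is not definable in $\LL(\{p\})$. Among the families of $\{p\}$-teams that contain $\emptyset$, only the one defined by $\dep p$ is not closed under unions. So all formulas of $\LL(\{p\})$ are preserved under unions, and $\models$ satisfies (Or) on $\LL(\{p\})$. The model with the empty order induces $\models$. It satisfies System~P and violates $\triangle$.

Suppose next that $Y\models\varphi$, $v\in Y$ and $\{v\}\not\models\varphi$. By locality we may take $Y$ to be an $N$-team, where $N$ consists of the variables of $\varphi$ and one more variable that is $0$ throughout $Y$. As $|Y|\ge2$, there are distinct valuations $w,w'\notin Y$. Put $X=Y\cup\{w\}$.

For each team $T$ with $|T|>1$, choose $u_T\in T\setminus\{w\}$, with $u_X=v$. Let the order consist of the pairs $\{u_T\}\prec T$ and the pair $\{w'\}\prec\{w\}$. No team occurs both on the left and on the right, so this is a strict partial order. It has the $\triangle$-property. Put
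\[\alpha=\varphi\wedge\Theta_Y,\qquad\beta=\Theta_{\{w,w'\}},\qquad\gamma=\Theta_{Y\cup\{w'\}}.\]
We have $\alpha\models\gamma$. The only minimal state for $\beta$ is $\{w'\}$, so $\beta\nm_\W\gamma$. The team $X$ satisfies $\alpha\vee\beta$. Its only predecessor $\{v\}$ does not, as it is a singleton that satisfies neither disjunct. Thus $X\in\min(\alpha\vee\beta)$ and $X\not\models\gamma$, so (Or) fails.
\end{proof}

\ThmHard*
\begin{proof}
We reduce from unsatisfiability. Let $F$ be a formula in conjunctive normal form with variables $y_1,\dots,y_n$, $n\ge1$, and clauses $C_1,\dots,C_m$. Choose $N$ of size $\lceil\log_2(2n+2)\rceil$ and pairwise distinct valuations $u$, $v$ and $w_\lambda$, one for each of the $2n$ literals $\lambda$. The states of $\W$ are as follows:
\[
\begin{array}{c|ccccc}
\text{state}&a_\lambda&b_i\ (i\le n)&c_j\ (j\le m)&d&e\\\hline
\text{label}&\{w_\lambda\}&\{w_{y_i},w_{\neg y_i}\}&\{v\}&\{u\}&\{u,v\}
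\end{array}
\]
The order consists of $a_\lambda\prec c_j$ for $\lambda\in C_j$, and $b_i\prec e$ for all $i$. The construction takes polynomial time. We show that (Or) holds exactly when $F$ is unsatisfiable. The argument applies both to $\W$ and to $\widehat\W$, since old states have the same predecessors in the two models.

Suppose $F$ has a satisfying assignment. Let $H$ be the set of all $w_\lambda$ with $\lambda$ true, and put
\[\alpha=\Theta_{H\cup\{v\}},\qquad\beta=\Theta_{\{u\}},\qquad\gamma=\Theta_{H\cup\{u\}}.\]
Each $c_j$ lies above some $a_\lambda$ with $\lambda$ true, so $\min(\alpha)$ consists of the $a_\lambda$ with $\lambda$ true. Hence $\alpha\nm\gamma$. Also $\beta\models\gamma$. The state $e$ satisfies $\alpha\vee\beta$, and no $b_i$ does. So $e\in\min(\alpha\vee\beta)$, but $e$ does not satisfy $\gamma$.

Now suppose $F$ is unsatisfiable. Let $\alpha\nm\gamma$, $\beta\nm\gamma$ and $s\in\min(\alpha\vee\beta)$. If $s$ satisfies one disjunct, it is minimal for that disjunct and satisfies $\gamma$. Otherwise $\ell(s)=Y\cup Z$ for non-empty proper subteams $Y\models\alpha$ and $Z\models\beta$. Then $s$ is not a new state of $\widehat\W$, for $Y$ would label a state below it. So $s$ is some $b_i$ or $e$, and $Y,Z$ are the two singleton subteams of its label. By pair closure it suffices to show that both satisfy $\gamma$.

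If $s=b_i$, this holds because the states $a_\lambda$ have no predecessors. If $s=e$, we may assume $\{v\}\models\alpha$ and $\{u\}\models\beta$. Then $d\in\min(\beta)$, so $\{u\}\models\gamma$. Let $T=\{\lambda\mid\{w_\lambda\}\models\alpha\}$. If $T$ contained both $y_i$ and $\neg y_i$, then $b_i$ would satisfy $\alpha$ by pair closure, contrary to the minimality of $e$. So some assignment makes all literals in $T$ true. It falsifies a clause $C_j$, which is therefore disjoint from $T$. Hence $c_j\in\min(\alpha)$ and $\{v\}\models\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\ThmMain*

As in \citet{SK}, we refute a rule at a large minimal team by using formulas that hold only in its subteams. The next lemma provides such formulas for an arbitrary case rule.

\begin{lemma}\label{lem:pull}
Let $R$ have finite degree $k$, let $M$ be finite, and let $X$ be an $M$-team with $|X|>k$. There are formulas $\vec\beta$ in $\PDL(M)$ such that
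\[X\models t[\vec\beta],\qquad t[\vec\beta]\models\Theta_X,\qquad t_i[\vec\beta]\models\Xi_X\quad(1\le i\le m).\]
\end{lemma}
\begin{proof}
Some team $U$ with $k+1$ elements escapes $R$, say with formulas $\vec\alpha$. Fix a surjection $f\colon X\to U$. The family $\{Y\subseteq X\mid f(Y)\models\alpha_j\}$ is downward closed and contains $\emptyset$. By Proposition~\ref{prop:YV}, some $\beta_j\in\PDL(M)$ defines it. We claim that for every term $r$ and every $M$-team $Y$,
\begin{equation}\label{eq:pull}
Y\models r[\vec\beta]\iff Y\subseteq X\text{ and }f(Y)\models r[\vec\alpha].
\end{equation}
This holds for placeholders by definition, and the induction steps for $\wedge$ and $\sqcup$ are immediate. For $\vee$, a splitting $Y=Y_1\cup Y_2$ gives $f(Y)=f(Y_1)\cup f(Y_2)$. Conversely, if $Y\subseteq X$ and $f(Y)=U_1\cup U_2$, then the teams $Y\cap f^{-1}(U_1)$ and $Y\cap f^{-1}(U_2)$ cover $Y$ and have images $U_1$ and $U_2$. This proves \eqref{eq:pull}.

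The first two assertions follow from \eqref{eq:pull} and $f(X)=U$. Since $U\not\models t_i[\vec\alpha]$, every $M$-team that satisfies $t_i[\vec\beta]$ is a proper subteam of $X$. This gives the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove (a) by a cycle of implications. The first two are trivial for $k=\infty$.

\emph{(i) implies (ii).} Let $X=\ell(s)\res M$ with $|X|>k$. By smoothness choose $s'\preceq s$ in $\min(\Theta_X)$, so that $\ell(s')\res M\subseteq X$. Suppose that equality holds, and take $\vec\beta$ from Lemma~\ref{lem:pull}. The state $s'$ satisfies $t[\vec\beta]$, which entails $\Theta_X$. Hence $s'\in\min(t[\vec\beta])$. We have $t_i[\vec\beta]\nm_\W\Xi_X$ for all $i$, so $R$ gives $t[\vec\beta]\nm_\W\Xi_X$. By locality $X\models\Xi_X$, which is false. Thus the inclusion is proper, and in particular $s'\prec s$.

\emph{(ii) implies (iii).} Suppose $s\in\min(\alpha)$ and $|\ell(s)|>k$. Choose a finite non-empty $M\subseteq N$ that contains the variables of $\alpha$ and separates $k+1$ members of $\ell(s)$. The state $s'\prec s$ given by $\triangle_k$ satisfies $\alpha$, by locality and downward closure. This contradicts minimality.

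\emph{(iii) implies (iv).} Let $s\in\min(t[\vec\alpha])$, and let $M\subseteq N$ be a finite non-empty set that contains the variables of $\vec\alpha$. The team $\ell(s)\res M$ has at most $k$ elements, so it does not escape $R$. Hence $s$ satisfies some $t_i[\vec\alpha]$. Since $t_i[\vec\alpha]\models t[\vec\alpha]$, we get $s\in\min(t_i[\vec\alpha])$.

\emph{(iv) implies (i).} This is immediate from the definition of $\nm_\W$.

For (b), let a relation satisfy System~C, (GOr) and $R$. By Theorem~\ref{thm:rep} it is induced by a preferential model, which can be chosen standard exactly when (CP) holds. By (a), every such model has the $\triangle_k$-property. The converse follows from Lemma~\ref{lem:sound} and (a).
\end{proof}

\subsection{Remaining Proofs for Section~\ref{sec:pdl}}
\CorP*
\begin{proof}
By Theorem~\ref{thm:main} and Example~\ref{ex:ork}, it suffices to derive (GOr) in System~P. Let $\alpha\nm\gamma$ and $\beta\nm\gamma$. Then $\alpha\vee\beta\nm\gamma$ by (Or). Both $\alpha$ and $\beta$ entail $\alpha\sqcup\beta$, so (Ref), (RW) and (Or) give $\alpha\vee\beta\nm\alpha\sqcup\beta$. By (CM) we get $(\alpha\vee\beta)\wedge(\alpha\sqcup\beta)\nm\gamma$. The left side is equivalent to $\alpha\sqcup\beta$, so (LLE) finishes the proof.
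\end{proof}

\ThmSchem*
\begin{proof}
\emph{A translation.} Let $\vec r$ be a finite tuple of variables outside $N$, and let $N'$ be $N$ together with these variables. For $\alpha\in\PDL(N)$, obtain $\alpha^\circ$ by replacing every atom $\dep{\vec a,b}$ by $\dep{\vec r\vec a,b}$. For an $N'$-team $Z$ and a valuation $e$ of $\vec r$, the \emph{fibre} $Z_e$ is the $N$-team $\{v\mid v\cup e\in Z\}$. Then
\begin{equation}\label{eq:fibre}
Z\models\alpha^\circ\iff Z_e\models\alpha\text{ for all }e.
\end{equation}
This is clear for atoms and conjunctions. The step for $\vee$ holds because a splitting of $Z$ is the same as a splitting of each fibre.

By \eqref{eq:fibre}, $\alpha\models\beta$ implies $\alpha^\circ\models\beta^\circ$. Teams with a single non-empty fibre give the converse. The translation also commutes with $\wedge$, $\vee$, $\bot$ and $\top$. Therefore, if $\W$ is a preferential model for $\PDL(N')$ and
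\begin{equation}\label{eq:embed}
\alpha\nm\beta\iff\alpha^\circ\nm_\W\beta^\circ\qquad\text{for all }\alpha,\beta\in\PDL(N),
\end{equation}
then $\nm$ satisfies every schematic postulate that $\nm_\W$ satisfies.

\smallskip
\emph{(a)} One direction is Lemma~\ref{lem:sound}. For the other, let $\nm$ satisfy System~CL. It suffices to find $\W$ with \eqref{eq:embed}. We take the ordered model that KLM construct for System~CL in their Section~4, and encode each of its sets of teams as a single team.

Let $\DD$ and $c$ be as in Lemma~\ref{lem:c}. Choose $\vec r$ long enough to give each $N$-team $X$ its own valuation $e_X$ of $\vec r$. The states are the non-empty sets $K$ in the range of $c$. They satisfy $c(K)=K$ by (c1) and (c2). Put
\[\ell(K)=\{v\cup e_X\mid X\in K,\ v\in X\}.\]
By \eqref{eq:fibre}, the state $K$ satisfies $\alpha^\circ$ exactly when $K\subseteq\mods\alpha$. Write $K\lhd K'$ if $K\ne K'$ and some $A\in\DD$ has $c(A)=K$ and $K'\subseteq A$.

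This relation is acyclic. Suppose $K_0\rhd K_1\rhd\dots\rhd K_n\rhd K_0$. Choose $A_i$ with $c(A_i)=K_i$ and $K_{i-1}\subseteq A_i$, with indices modulo $n+1$. Then $c(A_{i-1})\subseteq A_i$ for all $i$, so (Loop) gives $c(A_0)\subseteq A_n$. We also have $c(A_n)\subseteq A_0$. By (c1) and (c2), $K_0=c(A_0\cap A_n)=K_n$, contrary to $K_0\lhd K_n$.

Let $\prec$ be the transitive closure of $\lhd$. This defines a finite preferential model $\W$. Let $A=\mods\alpha$. If $c(A)\neq\emptyset$, then $c(A)$ is a state that satisfies $\alpha^\circ$ and lies below every other such state. So $\min(\alpha^\circ)=\{c(A)\}$. If $c(A)=\emptyset$, no state $K$ satisfies $\alpha^\circ$, because $K\subseteq A$ and (c2) would give $K=c(K)=\emptyset$. In both cases Lemma~\ref{lem:c} yields \eqref{eq:embed}.

If (CP) holds, the second case occurs only when $\alpha\equiv\bot$, and then $\alpha^\circ\equiv\bot$. So \eqref{eq:embed} holds for the standard model $\widehat\W$ as well.

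\smallskip
\emph{(b)} Let $u,v,w$ be distinct valuations on $N=\{p,q\}$, and let $e_0,e_1$ be the two valuations of a single new variable $r$. Take two states $s_1\prec s_2$ with
\[\ell(s_1)=\{u\cup e_0,\ v\cup e_1\},\qquad\ell(s_2)=\{w\cup e_0\}.\]
Let $\W$ be the completion of this model, and define $\nm$ by \eqref{eq:embed}. It inherits System~CL and (CP) from $\nm_\W$.

By Proposition~\ref{prop:YV}, choose $\alpha,\beta,\gamma\in\PDL(N)$ with
\[\mods\alpha=\{\{u\},\{w\}\},\qquad\mods\beta=\{\{v\},\{w\}\},\qquad\mods\gamma=\{\{w\}\}.\]
By \eqref{eq:fibre}, $\min(\alpha^\circ)=\min(\beta^\circ)=\{s_2\}$ and $\min((\alpha\sqcup\beta)^\circ)=\{s_1\}$. The state $s_2$ satisfies $\gamma^\circ$, and $s_1$ does not. So $\nm$ violates (GOr), and by Lemma~\ref{lem:sound} it is not preferential.

This relation satisfies every schematic postulate that holds in all standard models over finite sets of variables, which proves the final assertion.
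\end{proof}

\end{document}
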